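# Forgetting and Lock-in in Controlled Adoption-Opinion Dynamics: The Order of the Critical Feedback Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how weak the feedback from adoption to opinions must be for the MATE model of competing technologies to forget its initial condition under every open-loop opinion campaign. Let $\delta$ bound the dissatisfaction rates from below, let $\Gamma\le1$ bound the total switching rate of each community from above, and set $\varrho=\delta/\Gamma$. Suppose there are $m\ge2$ technologies and $n\ge6$ communities, $\varrho$ is small, and $\delta\le1/(8m)$. We prove that, up to absolute constants, the worst-case critical gain is $\varrho^2\ln(1/\varrho)$ on fixed networks and $\varrho^2\ln(1/\varrho)/n$ on time-varying networks. Below this gain, all trajectories that are not adoption-free merge. At a constant multiple of it, we construct periodic campaigns with two distant periodic responses. In the fixed-network constructions, every constant campaign nevertheless has a unique adoption-diffused equilibrium. Hence the order $\delta^2$ in the known sufficient conditions can be improved by a logarithmic factor, and by no more, if time-varying controls are to be covered.

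## 1 Introduction

Whether early events decide the outcome of a competition among technologies is a classical question (David 1985, Arthur 1989). It is also a practical one for a planner, who can predict the long-run effect of a campaign without measuring the market only if the market forgets its initial state.

We study this question in the multi-technology adoption-opinion (MATE) model of Alutto et al. (2026b), which builds on the two-technology model of Alutto et al. (2026a). Adopters become dissatisfied and then move to a different technology, at a rate set by their opinion of it. Adoption acts back on opinions with a gain $\kappa$. When all dissatisfaction rates equal $\delta$, Theorem 2 of Alutto et al. (2026b) gives a unique adoption-diffused equilibrium (ADE) if
$$\kappa<\frac{2\delta^2}{1+2\delta}.\tag{1}$$
Their Theorem 3 gives convergence under a stronger condition, also quadratic in $\delta$, which degenerates as predispositions or switching rates vanish. They then optimize time-varying campaigns over a finite horizon. They leave sharper conditions and time-varying networks to future work.

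Good behavior under constant inputs need not survive periodic forcing (Sontag 2009, Duvall & Sontag 2023). Entrainment does hold for contractive systems (Russo et al. 2010) and for linear master equations under irreducibility conditions (Margaliot et al. 2018). For time-homogeneous nonlinear Markov chains, ergodicity follows when an overlap coefficient dominates a sensitivity coefficient (Butkovsky 2014, Shchegolev 2022, Hsu 2026). These results do not locate the critical gain of the controlled MATE model. There, predispositions may be arbitrarily small, so overlap has no uniform lower bound on any fixed time window.

We make three contributions. First, we bound the cumulative effect of a perturbation on adoption in one community, uniformly over all opinion signals. For small $\varrho$ and $\delta\le1/(8m)$, this gives forgetting under every campaign for gains up to order $\varrho^2\ln(1/\varrho)$ on fixed networks (Section 3). Second, we construct pulsed campaigns that attain this order. With three technologies and two communities, they lock the market into either of two symmetric rivals (Section 4). Third, we show that time-varying networks lower the critical gain by a factor of order $n$, again with matching bounds.

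The mechanism is the rule that a dissatisfied user cannot return directly to the technology just abandoned. A campaign can use this rule to move two cohorts through repeated waves of adoption while keeping them apart. Each wave mixes a fraction of order $\varrho\ln(1/\varrho)$ of the population, while feedback moves a fraction of order $\kappa/\varrho$. The critical gain balances the two.

The Markov representation of a community is taken from the proof of Theorem 3 of Alutto et al. (2026b). We also use the standard ideas of overlap (Dobrushin 1956), coupling (Lindvall 1992), small gain (Zames 1966) and averaging (Sanders et al. 2007). All estimates needed from these methods are proved here.

### 1.1 Notation

We write $\mathbf 1$ for the all-ones vector and $e_z$ for the coordinate vector of a state $z$. Vector inequalities hold entrywise. A vector $v$ is *zero-sum* if $\mathbf 1^\top v=0$. Constants hidden in $O(\cdot)$ are absolute.

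## 2 Model description

There are $n$ communities and $m\ge2$ technologies. Community $i$ has a susceptible fraction $s_i$, adopter fractions $a_i^{[k]}$, dissatisfied fractions $d_i^{[k]}$ and opinions $x_i^{[k]}$. A *campaign* is a sequence of controls $u_i^{[k]}(t)\in[0,1]$. With right-hand sides evaluated at time $t$, the controlled MATE model is
$$\begin{aligned}
s_i(t+1)&=s_i-s_i\sum_k\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i,\\
a_i^{[k]}(t+1)&=(1-\delta_i^{[k]})a_i^{[k]}+s_i\beta_i^{[k]}x_i^{[k]}(Wa^{[k]})_i+\gamma_i^{[k]}x_i^{[k]}\sum_{\ell\ne k}d_i^{[\ell]},\\
d_i^{[k]}(t+1)&=\Big(1-\sum_{\ell\ne k}\gamma_i^{[\ell]}x_i^{[\ell]}\Big)d_i^{[k]}+\delta_i^{[k]}a_i^{[k]},\\
x_i^{[k]}(t+1)&=(1-\lambda_i^{[k]}-\xi_i^{[k]})\big(p_i^{[k]}+(1-p_i^{[k]})u_i^{[k]}\big)+\lambda_i^{[k]}(\widetilde Wx^{[k]})_i+\xi_i^{[k]}(Wa^{[k]})_i.
\end{aligned}\tag{2}$$
The networks are *fixed* if $W$ and $\widetilde W$ are constant, as in the original model. They are *time-varying* if they are prescribed sequences of matrices.

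### 2.1 Standing assumptions and definitions

**Assumption 1.** The following hold for all $i,k,t$.

(i) $W(t)$ and $\widetilde W(t)$ are row-stochastic, and $W(t)$ is irreducible.

(ii) $\beta_i^{[k]},\gamma_i^{[k]}\in(0,1)$, $p_i^{[k]}\in(0,1]$, $\lambda_i^{[k]},\xi_i^{[k]}\ge0$, $\lambda_i^{[k]}+\xi_i^{[k]}<1$ and $\sum_k\beta_i^{[k]}\le1$.

(iii) $0<\delta\le\delta_i^{[k]}\le1$ and $\sum_k\gamma_i^{[k]}\le\Gamma\le1$.

The state $y=(s,a,d,x)$ has entries in $[0,1]$, and the population fractions of each community sum to one. The one-step argument of Alutto et al. (2026b, Proposition 1) shows that (2) preserves these constraints. We set
$$\kappa:=\max_k\frac{\max_i\xi_i^{[k]}}{1-\max_i\lambda_i^{[k]}},\qquad\varrho:=\frac\delta\Gamma,\qquad L:=\ln\frac1\varrho,\qquad\varepsilon:=\varrho L.$$
The gain $\kappa$ is the one that appears in their convergence condition.

**Definition 1.** The model *forgets* under a campaign $u$ if any two trajectories $y,y'$ driven by $u$, with $s(0)\ne\mathbf 1$ and $s'(0)\ne\mathbf 1$, satisfy $y(t)-y'(t)\to0$.

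## 3 Forgetting under arbitrary campaigns

We first treat one community with prescribed opinions, and then close the feedback loop. Proofs are in Appendix A.

### 3.1 Memory of a single community

Drop the index $i$, and put $q_k(t)=\gamma^{[k]}x^{[k]}(t)$ and $Q(t)=\sum_kq_k(t)$. An individual who is no longer susceptible follows a Markov chain on the states $A_1,\dots,A_m,D_1,\dots,D_m$.

- From $A_k$, it moves to $D_k$ with probability $\delta^{[k]}$.
- At each step it receives at most one *offer*, which is for technology $k$ with probability $q_k(t)$. It accepts, and moves to $A_k$, exactly when it is in some $D_\ell$ with $\ell\ne k$.

Let $P(t)$ be the column-stochastic transition matrix. Set $\Phi(t,\tau)=P(t-1)\cdots P(\tau)$, with $\Phi(\tau,\tau)=I$, and let $\Pi$ be the projection on the adopter coordinates. The probability of remaining in $D_k$ from time $0$ to time $t$ is
$$S_k(t):=\prod_{\tau<t}\big(1-Q(\tau)+q_k(\tau)\big).$$
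The next two results hold for arbitrary sequences $q_k(t)\in[0,\gamma^{[k]}]$. The first says that a dissatisfied cohort cannot be set in motion without some mixing.

**Lemma 1.** Let $\varrho\le e^{-8}$, $h=\lfloor L/(8\Gamma)\rfloor$ and $k\ne\ell$. If
$$t_0:=\inf\{t:\min(S_k(t),S_\ell(t))\le1/2\}$$
is finite, then
$$\tfrac12\|\Phi(t_0+2h,0)(e_{D_k}-e_{D_\ell})\|_1\le1-\varepsilon/128.$$

**Proposition 1.** Let $\varrho\le e^{-8}$ and $\delta\le1/(8m)$. For every $\tau\ge0$ and every zero-sum $v$,
$$\sum_{t\ge\tau}\|\Pi\Phi(t,\tau)v\|_1\le\frac{1920}{\delta\varepsilon}\|v\|_1.$$

**Remark 1.** The projection is essential. A perturbation can stay in the dissatisfied compartments for arbitrarily long, but it does not affect opinions while it is there.

### 3.2 The networked system

**Theorem 1.** Consider (2) under Assumption 1, with $\varrho\le e^{-8}$ and $\delta\le1/(8m)$. Suppose that either

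(i) the networks are fixed and $\kappa\le\varrho^2L/4000$, or

(ii) the networks are time-varying and $\kappa\le\varrho^2L/(4000n)$.

Then the model forgets under every campaign. More precisely, any two trajectories as in Definition 1 satisfy $\sum_t\|y(t)-y'(t)\|_1<\infty$.

**Corollary 1.** Under the hypotheses of Theorem 1, suppose that the campaign and the networks have a common period. Then all trajectories with $s(0)\ne\mathbf 1$ approach a single trajectory with that period.

These conditions involve neither the predispositions nor the smallest switching rate.

## 4 Lock-in under periodic campaigns

We state the converse to Theorem 1, describe the campaigns that prove it, and give three constructions. Proofs are in Appendix B.

### 4.1 The critical gain

**Theorem 2.** There are absolute constants $C,\varrho_0>0$ with the following property. Let $m\ge2$, $n\ge6$, $\Gamma\in(0,1]$ and $0<\delta\le\varrho_0\Gamma$. Then there are models satisfying Assumption 1 with

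(i) fixed networks and $\kappa\le C\varrho^2L$;

(ii) periodically varying networks and $\kappa\le C\varrho^2L/n$.

Each of them has, under one periodic campaign, two periodic trajectories with $s=s'=0$ and $\|y(0)-y'(0)\|_\infty\ge1/2$.

Fix $m,n,\delta,\Gamma$. Let $\kappa_{\rm fix}$ be the infimum of the gains of fixed-network models that satisfy Assumption 1 and fail to forget under some campaign. Define $\kappa_{\rm var}$ in the same way for time-varying networks. Theorems 1 and 2 together give our main result.

**Corollary 2.** If $m\ge2$, $n\ge6$, $\varrho\le\min(\varrho_0,e^{-8})$ and $\delta\le1/(8m)$, then
$$\frac{\varrho^2L}{4000}\le\kappa_{\rm fix}\le C\varrho^2L,\qquad\frac{\varrho^2L}{4000\,n}\le\kappa_{\rm var}\le\frac{C\varrho^2L}{n}.$$

With a third technology, two communities suffice, and the initial state decides which of two rivals is used.

**Theorem 3.** For every $\alpha\in(0,1/4)$ there are $C_\alpha,\varrho_\alpha>0$ with the following property. Let $m\ge3$, $\Gamma\in(0,1]$ and $0<\delta\le\varrho_\alpha\Gamma$. There is a fixed-network model satisfying Assumption 1, with $n=2$, $W=\frac12\mathbf 1\mathbf 1^\top$ and $\kappa\le C_\alpha\varrho^2L$, that has two periodic trajectories under one periodic campaign common to both communities.

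Along the first, in each community, $a_i^{[1]}(t)\le2\alpha$ at all times, while $a_i^{[2]}(t)\ge1-2\alpha$ at least once per period. Along the second, technologies 1 and 2 have opposite roles. The parameters are invariant under exchanging the two communities together with these two technologies.

**Remark 2.** Take $\Gamma=1$, which is the restriction in the original model, and let $\delta$ be small in terms of $m$. On fixed networks, (1) then guarantees forgetting. As a criterion for forgetting, it can be relaxed by a factor of order $\ln(1/\delta)$ and no more. On time-varying networks, (1) no longer guarantees forgetting once $n\ge\max\{6,C\ln(1/\delta)\}$.

**Remark 3.** The fixed-network examples have a unique ADE under every constant campaign. Such a campaign only changes the predispositions. By Alutto et al. (2026b, Theorem 1 and its proof), an ADE exists, and in each community it satisfies
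$$a^{[k]}=\frac{g_k}{1+\sum_\ell g_\ell},\qquad g_k=\frac{q_k(1-q_k/Q)}{\delta^{[k]}}.$$
The quantity $\delta^{[k]}\partial g_k/\partial q_\ell$ equals $(1-q_k/Q)^2$ for $\ell=k$, and $(q_k/Q)^2$ otherwise. The derivatives $\partial g_k/\partial q_\ell$ are therefore nonnegative, with sum over $k$ at most $2/\delta$. Hence $|\partial a^{[k]}/\partial q_\ell|\le2/\delta$, and two ADEs satisfy
$$\|a-a'\|_\infty\le(2/\varrho)\|x-x'\|_\infty\le(2\kappa/\varrho)\|a-a'\|_\infty.$$
In our examples $2\kappa<\varrho$, so the two coincide.

### 4.2 Pulsed campaigns

A *schedule* consists of $R$ rounds, repeated periodically. Each community $i$ carries an ordered *pair* $(k_i,\ell_i)$ of distinct technologies from $\{1,2,3\}\cap\{1,\dots,m\}$. The pair records where its two cohorts are meant to be.

In each round a community is either idle ($\chi_i=0$) or pulsed ($\chi_i=1$). A *pulse* $(f,g)$ promotes $f$ and then $g$, where $f$ belongs to the current pair, $g\ne f$ and $g\le3$. It updates the pair by replacing the entry $f$ with $g$, and the other entry with $f$. Each round also specifies a row-stochastic matrix $\overline W$.

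**Assumption 2.**

(i) Each community is pulsed at least once and at most four times per period. Its pair returns to its initial value after one period.

(ii) If $\chi_j\overline W_{ij}>0$ in a round, then $i$ and $j$ have the same updated pair in that round.

Choose $\theta_i^{[k]}\in\{1,3\}$ and $c_i^{[k]}\in[0,1]$, with $c_i^{[k]}=0$ for $k\ge3$. Given $K\ge1$, define
$$\eta=\frac{K\varepsilon}R,\quad T_0=\Big\lceil\frac{5L}\Gamma\Big\rceil,\quad T_1=2T_0+1,\quad T=T_1+\Big\lceil\frac2\delta\ln\frac1{\eta\varepsilon}\Big\rceil,\quad p=\frac{\eta\varepsilon}T.$$
The model has $\widetilde W=I$, $\lambda_i^{[k]}=0$, $\beta_i^{[k]}=1/m$, $p_i^{[k]}=p$, and
$$\delta_i^{[k]}=\delta\theta_i^{[k]},\qquad\xi_i^{[k]}=4\varrho\eta c_i^{[k]},\qquad\gamma_i^{[k]}=\begin{cases}\Gamma/4,&k\le3,\\ \Gamma/(4m),&k>3.\end{cases}$$
A round lasts $T$ steps, during which $W=(1-\delta)\overline W+\delta\mathbf 1\mathbf 1^\top/n$. Counting time from the start of the round, a pulse $(f,g)$ sets $u_i^{[f]}(t)=1$ for $0\le t<T_0$ and $u_i^{[g]}(t)=1$ for $T_0\le t<2T_0$. All other controls vanish.

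For $\varrho$ small in terms of $K$, Assumption 1 holds and
$$\kappa\le4\varrho\eta=4K\varrho^2L/R.\tag{3}$$

Call a state *rested* if $s=0$, all opinions are at most $p+\kappa$, and $\sum_ka_i^{[k]}\le3\eta\varepsilon$ for all $i$. Between rounds, we track
$$b_i:=a_i^{[k_i]}+d_i^{[k_i]},\qquad r_i:=1-d_i^{[k_i]}-d_i^{[\ell_i]},\qquad r:=\max_ir_i.$$
Thus $b_i$ is the size of the first cohort, and $r_i$ is the mass out of place. For each round, put
$$N_{ij}(k,\ell):=\chi_j\overline W_{ij}\,c_i^{[k]}\left(\frac1{\theta_j^{[k]}}-\frac{\chi_i}{\theta_j^{[k]}+\theta_i^{[\ell]}}\right).\tag{4}$$
Let $E_{ij}$ and $F_{ij}$ be the averages over the $R$ rounds of $N_{ij}(k_i,\ell_i)$ and $N_{ij}(\ell_i,k_i)$, respectively, using the updated pairs. Both matrices are nonnegative, with row sums at most one.

**Proposition 2.** There is an absolute constant $C_0$ such that the following holds under Assumption 2, whenever $\varrho$ is small in terms of $K$ alone. The period map sends the set $\mathcal S$ of rested states with $r\le C_0\varepsilon$ into itself. On $\mathcal S$ it satisfies
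$$b_i^+=b_i+K\varepsilon\sum_j\big[E_{ij}b_j(1-b_i)-F_{ij}(1-b_j)b_i\big]+O(\varepsilon).\tag{5}$$

The drift in (5) has the form of a mean-field voter model in which each cohort recruits over its own network. The next condition says that neither cohort can invade the other.

**Proposition 3.** Under Assumption 2, suppose there are $v,v'\in(0,1]^n$ and $\mu>0$ such that, for all $i$,
$$(Ev)_i\le v_i(F\mathbf 1)_i-\mu,\qquad(Fv')_i\le v_i'(E\mathbf 1)_i-\mu.\tag{6}$$
Let $0<\alpha\le\mu/2$. Take $K$ large in terms of $\alpha$ and $\mu$, and then $\varrho$ small in terms of $K$. Then each of the sets
$$\mathcal S\cap\{b\le\alpha v\},\qquad\mathcal S\cap\{\mathbf 1-b\le\alpha v'\}$$
is mapped into itself by the period map and contains a fixed point of it.

### 4.3 Three constructions

Unspecified values of $\theta_i^{[k]}$ equal 1.

**Example 1** ($m\ge3$, $n=2$). Let $R=2$ and $\overline W=\frac12\mathbf 1\mathbf 1^\top$. Both communities start with the pair $(3,2)$. Both receive the pulse $(3,1)$, which gives the pair $(1,3)$, and then the pulse $(3,2)$, which restores $(3,2)$. Assumption 2 holds. As vectors indexed by communities, take
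$$\theta^{[1]}=(1,3),\quad\theta^{[2]}=(3,1),\quad c^{[1]}=(\tfrac12,1),\quad c^{[2]}=(1,\tfrac12).$$
Formula (4) gives
$$E=\frac1{96}\begin{pmatrix}6&1\\12&2\end{pmatrix},\qquad F=\frac1{96}\begin{pmatrix}2&12\\1&6\end{pmatrix}.$$
Condition (6) holds with $v=(\frac14,1)$, $v'=(1,\frac14)$ and $\mu=1/96$.

**Example 2** ($m\ge2$, $n=6$, fixed network). In every round, the nonzero entries of $\overline W$ are
$$\overline W_{21}=\overline W_{31}=\overline W_{54}=\overline W_{65}=\overline W_{16}=1,\qquad\overline W_{42}=\overline W_{43}=\tfrac12.$$
Take $c^{[1]}=c^{[2]}=\mathbf 1$ and $\theta_2^{[2]}=\theta_3^{[1]}=3$. Every pulse is $(1,2)$, which exchanges the pairs $\mathrm I=(1,2)$ and $\mathrm{II}=(2,1)$. Community 5 starts with I and the others with II. The schedule is as follows.

| Round | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Pulsed communities | 1, 2, 3, 4 | 5 | 6 | 4 | 5 | 2, 3 | 1 | 6 |
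| Communities observing them | 2, 3, 4, 5 | 6 | 1 | 5 | 6 | 4 | 2, 3 | 1 |
| Updated pair of all these | I | II | I | II | I | II | II | II |

Thus Assumption 2 holds. By (4), the nonzero entries of $E$ and $F$ are the following.

| $(i,j)$ | $(2,1)$ | $(3,1)$ | $(4,2)$ | $(4,3)$ | $(5,4),(6,5),(1,6)$ |
|---|---|---|---|---|---|
| $8E_{ij}$ | $7/4$ | $3/2$ | $10/24$ | $13/24$ | $2$ |
| $8F_{ij}$ | $3/2$ | $7/4$ | $13/24$ | $10/24$ | $2$ |

The matrix $\operatorname{diag}(F\mathbf 1)^{-1}E$ is irreducible. Following its eigenvector equation around the network shows that the fifth power of its Perron root is
$$\frac{10}{23}\cdot\frac76+\frac{13}{23}\cdot\frac67=\frac{479}{483}<1.$$
Its Perron vector, scaled to have maximum one, therefore satisfies the first inequality in (6) with an absolute $\mu>0$. Exchanging communities 2 and 3 exchanges $E$ and $F$, which gives the second inequality.

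**Example 3** ($m\ge2$, $n\ge6$, time-varying network). Take $c^{[1]}=\mathbf 1$ and $c^{[2]}=0$. Split the communities into groups $U,U'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Define
$$E^0_{ij}=\begin{cases}1/8,&i\in U,\ j\in U,\\1,&i\in U',\ j\in U,\\0,&j\in U',\end{cases}$$
and define $F^0$ by exchanging $U$ and $U'$.

All communities start with the pair $(2,1)$. The period has $R=4n$ rounds, arranged in four sweeps. A sweep gives the pulse $(1,2)$ to one community per round. The first two sweeps run in increasing order, and the last two in decreasing order.

Consider the round in which $j$ is pulsed. If $i$ was pulsed earlier in the same sweep, set $\overline W_{ij}=E^0_{ij}$ in odd sweeps and $\overline W_{ij}=F^0_{ij}$ in even sweeps. Otherwise set $\overline W_{ij}=0$. Put the remaining weight of each row in any column other than $j$. Assumption 2 holds.

Each $i\ne j$ precedes $j$ in exactly one odd sweep and one even sweep. Hence $E=E^0/(4n)$ and $F=F^0/(4n)$ off the diagonal, and both diagonals vanish. Let $v$ equal $1/64$ on $U$ and $1$ on $U'$. Each group has at least $n/4$ members other than $i$, so
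$$4(Ev)_i\le\tfrac1{512},\quad4v_i(F\mathbf 1)_i\ge\tfrac1{256}\qquad(i\in U),$$
$$4(Ev)_i\le\tfrac1{64},\quad4v_i(F\mathbf 1)_i\ge\tfrac1{32}\qquad(i\in U').$$
Exchanging the groups gives $v'$. Thus (6) holds with $\mu=1/2048$, independently of $n$.

## 5 Conclusion

For slow dissatisfaction and $n\ge6$, we determined up to absolute constants the feedback gain at which an open-loop campaign can make the MATE model remember its initial state forever. On fixed networks, this happens at gains for which every constant campaign still has a unique ADE. Time-varying networks lower the critical gain by a further factor of order $n$.

The thresholds are worst-case statements. The constructions use very small predispositions, and their constants are far from optimized. We do not claim that the pulsed campaigns are optimal for any adoption objective. The best constants, and the threshold under a positive lower bound on predispositions, remain open.

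## Appendix A. Proofs of the results in Section 3

### A.1 Proof of Lemma 1

Let $w(t)$ and $w'(t)$ be the laws of the chains started from $D_k$ and $D_\ell$. Their overlap
$$\omega(t):=\sum_z\min\big(w_z(t),w'_z(t)\big)=1-\tfrac12\|w(t)-w'(t)\|_1$$
is nondecreasing. Put $M=\min(S_k,S_\ell)$ and $o=Q-q_k-q_\ell$. We first derive two lower bounds on $\omega$.

Decompose each law according to the time and destination of the first jump. For $j\notin\{k,\ell\}$, each chain makes its first jump at step $\tau$, to $A_j$, with probability at least $M(\tau)q_j(\tau)$. The two conditional laws agree from then on. Hence
$$\omega(t)\ge\sum_{\tau<t}o(\tau)M(\tau).\tag{7}$$

Next, let $f_\tau$ be the probability that the first chain first visits $D_\ell$ at time $\tau$, and let $f=\sum_{\tau\le t}f_\tau$. If $f>0$, define the probability vector
$$\pi=f^{-1}\sum_{\tau\le t}f_\tau\Phi(t,\tau)e_{D_\ell}.$$
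Then $w(t)\ge f\pi$. Also $w'(t)\ge S_\ell(t)\Phi(t,\tau)e_{D_\ell}$ for every $\tau\le t$, and averaging gives $w'(t)\ge S_\ell(t)\pi$. Therefore
$$\omega(t)\ge\min\big(f,S_\ell(t)\big).\tag{8}$$

Set $\phi=1-\Gamma/2$, $\sigma=\phi^{2h+1}/2$ and $\omega_0=\delta h/8$. Since $L\ge8$, we have $L/(16\Gamma)\le h\le L/(8\Gamma)$. Since $\phi\ge\max(1/2,e^{-\Gamma})$, we have $\sigma\ge\varrho^{1/4}/4$. Consequently,
$$\delta h\le1,\qquad\varepsilon/128\le\omega_0\le\varepsilon/64\le\sigma/8.$$
Suppose, for a contradiction, that $\omega(t_0+2h)<\omega_0$. We use the following implication and its version with the two chains exchanged:
$$t\le t_0+h,\quad S_k(t)\le\tfrac12,\quad\sum_{\tau<t}o(\tau)\le\tfrac14\quad\Longrightarrow\quad S_\ell(t+h)<\omega_0.\tag{9}$$
Under these premises, the first chain enters $A_\ell$ by time $t$ with probability at least $1/4$. It therefore visits $D_\ell$ by time $t+h$ with probability at least $\frac14(1-(1-\delta)^h)\ge\omega_0$. Now (8) gives (9).

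By symmetry, assume $S_k(t_0)\le1/2$. Before $t_0$ we have $M>1/2$, so (7) gives $\sum_{\tau<t_0}o(\tau)<2\omega_0\le1/4$. By (9),
$$S_\ell(t_0+h)<\omega_0.\tag{10}$$

*Step 1: $\gamma^{[\ell]}<\Gamma/2$.* The one-step probability of staying in $D_\ell$ is at least $1-\Gamma+\gamma^{[\ell]}$. If $\gamma^{[\ell]}\ge\Gamma/2$, then $S_\ell(t_0+h)\ge\phi^{h+1}S_\ell(t_0-1)\ge\sigma$, contrary to (10).

*Step 2: $\gamma^{[k]}<\Gamma/2$.* Let $t_1\in[t_0,t_0+h]$ be the first time at which $S_\ell\le1/2$. By Step 1,
$$S_k(t+1)\ge\phi S_k(t)-o(t)S_k(t).$$
For $t<t_1$ we have $S_k(t)\le2M(t)$. Iterating from $t_0-1$ and using (7) gives
$$S_k(t_1)\ge\tfrac12\phi^{h+1}-2\omega_0\ge\tfrac14\phi^{h+1}.$$
Thus $M\ge\sigma/2$ before $t_1$, and (7) gives $\sum_{\tau<t_1}o(\tau)<2\omega_0/\sigma\le1/4$. The exchanged version of (9) yields $S_k(t_1+h)<\omega_0$. If $\gamma^{[k]}\ge\Gamma/2$, however, then $S_k(t_1+h)\ge\phi^{2h+1}/4=\sigma/2$, which is impossible.

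*Step 3.* The two steps give $M(t+1)\ge\phi M(t)-o(t)M(t)$ for all $t$. By (7),
$$M(t_0+h)\ge\tfrac12\phi^{h+1}-\omega_0\ge\sigma-\omega_0>\omega_0.$$
This contradicts (10). ∎

### A.2 Proof of Proposition 1

Fix a horizon $H$. Let $G$ be the maximum of
$$\sum_{t=\tau}^H\|\Pi\Phi(t,\tau)(e_z-e_{z'})\|_1$$
over $\tau\le H$ and states $z,z'$. Let $G_D$ be the same maximum over dissatisfied states only. Every zero-sum $v$ is $\|v\|_1/2$ times a convex combination of vectors $e_z-e_{z'}$. The corresponding sum for $v$ is therefore at most $G\|v\|_1/2$. In each step below we relabel the starting time as 0.

*Step 1: two dissatisfied states.* Start from $D_k\ne D_\ell$, with $t_0$ and $h$ as in Lemma 1. For $t<t_0$,
$$\tfrac14<S_k(t)S_\ell(t)\le\exp\Big(-\sum_{\tau<t}Q(\tau)\Big).$$
Hence $\sum_{\tau<t_0}Q(\tau)\le\ln4+1<3$, also when $t_0=\infty$.

The probability $\bar a(t)$ that a given chain is in an adopter state satisfies $\bar a(0)=0$ and $\bar a(t+1)\le(1-\delta)\bar a(t)+Q(t)$. Thus the times before $t_0+2h$ contribute at most $2(3/\delta+2h)\le10/\delta$. Lemma 1 controls the remaining times, and we obtain
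$$G_D\le10/\delta+(1-\varepsilon/128)G.\tag{11}$$

*Step 2: arbitrary states.* Couple the two chains step by step, using a common uniform variable to decide whether each is dissatisfied at the next time. Both are then dissatisfied with the smaller of the two individual probabilities. Let $\nu$ be the first time at which both are dissatisfied, truncated at one step past the horizon.

Call a step *exceptional* for a chain if its probability of being dissatisfied at the next time is below $\delta$. A step that is exceptional for neither chain ends the wait with probability at least $\delta$. The expected number of such steps before $\nu$ is therefore at most $1/\delta$.

Call a technology $k$ *rare* if $\gamma^{[k]}<\delta$. The probability of staying in $D_k$ is at least $\gamma^{[k]}$. So at an exceptional step the chain is in a rare $D_k$, and it leaves that state with probability at least $1/2$. Each departure from a rare $D_k$, except possibly the first, follows its own entry into a rare $A_k$. Such entries have probability at most $m\delta$ per step. Each chain thus has at most $2(1+m\delta\,\mathbb E\nu)$ exceptional steps before $\nu$ in expectation. Hence
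$$\mathbb E\nu\le1/\delta+4+4m\delta\,\mathbb E\nu,$$
and $8m\delta\le1$ gives $\mathbb E\nu\le10/\delta$.

Splitting at $\nu$ and using the Markov property yields $G\le20/\delta+G_D$. Together with (11), this gives $G\le3840/(\delta\varepsilon)$. Let $H\to\infty$. ∎

### A.3 Proof of Theorem 1

*Step 1: susceptibles are summable.* For $t\ge1$, all opinions are at least some $\underline x>0$. Let $\underline\gamma=\min_{i,k}\gamma_i^{[k]}$. From (2),
$$\sum_kd_j^{[k]}(t+1)\ge\min(\delta,\underline\gamma)(1-s_j(t)),\qquad\sum_ka_j^{[k]}(t+2)\ge\underline\gamma\,\underline x\sum_kd_j^{[k]}(t+1).$$
Since $s$ is nonincreasing, there is a model-dependent $c_0>0$ such that
$$s_i(t+3)\le s_i(t)\Big(1-c_0\sum_jW_{ij}(t+2)(1-s_j(t))\Big).$$
By irreducibility, the nonempty set $\{i:s_i<1\}$ grows every three steps until it contains all communities. From then on, every $s_i$ decays geometrically.

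*Step 2: small gain.* Put $w_i=(a_i,d_i)+s_ie_{D_1}$, which is a probability vector. It satisfies $w_i(t+1)=P_i(t)w_i(t)+g_i(t)$, where $g_i(t)$ is zero-sum and $\|g_i(t)\|_1\le2s_i(t)$. Write $\Delta$ for the difference between the two trajectories. Then
$$\Delta w_i(t+1)=P_i(t)\Delta w_i(t)+\Delta P_i(t)w_i'(t)+\Delta g_i(t).$$
The middle term is zero-sum, with norm at most $2\sum_k\gamma_i^{[k]}|\Delta x_i^{[k]}(t)|$. Define
$$\mathcal A_H=\max_i\sum_{t\le H}\sum_k|\Delta a_i^{[k]}(t)|,\qquad\mathcal X_H=\max_{i,k}\sum_{t\le H}|\Delta x_i^{[k]}(t)|.$$
Apply Proposition 1 to the initial difference and to each forcing term. With $B$ independent of $H$,
$$\mathcal A_H\le B+\frac{3840\,\Gamma}{\delta\varepsilon}\mathcal X_H=B+\frac{3840}{\varrho^2L}\mathcal X_H.\tag{12}$$

The control cancels from the equation for $\Delta x$. Write $\bar\lambda_k=\max_i\lambda_i^{[k]}$ and $\bar\xi_k=\max_i\xi_i^{[k]}$. On fixed networks, $X_k=\max_i\sum_{t\le H}|\Delta x_i^{[k]}(t)|$ satisfies
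$$X_k\le1+\bar\lambda_kX_k+\bar\xi_k\mathcal A_H.$$
Thus $\mathcal X_H\le B'+\kappa\mathcal A_H$, with $B'$ independent of $H$. On time-varying networks, we instead sum
$$\|\Delta x^{[k]}(t+1)\|_\infty\le\bar\lambda_k\|\Delta x^{[k]}(t)\|_\infty+\bar\xi_k\sum_j|\Delta a_j^{[k]}(t)|$$
over time, which gives $\mathcal X_H\le B'+n\kappa\mathcal A_H$. In either case, (12) and the hypothesis on $\kappa$ bound $\mathcal A_H$ and $\mathcal X_H$ uniformly in $H$.

*Step 3: dissatisfied fractions.* Subtract the two adopter equations in (2). The sequences $\Delta a$, $\Delta x$, $s$ and $s'$ are absolutely summable, and $\gamma_i^{[k]}x_i^{[k]}\ge\underline\gamma\,\underline x$ for $t\ge1$. Hence $\sum_{\ell\ne k}\Delta d_i^{[\ell]}$ is absolutely summable for all $i,k$. The $m\times m$ matrix $\mathbf 1\mathbf 1^\top-I$ is invertible, so $\Delta d$ is absolutely summable too. ∎

### A.4 Proof of Corollary 1

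Let $T$ be the common period. Theorem 1, applied to $y(\cdot)$ and $y(\cdot+T)$, shows that $(y(jT))_{j\ge0}$ is a Cauchy sequence. Its limit is a fixed point of the continuous period map and has $s=0$. By Theorem 1 again, the periodic trajectory through this point attracts every trajectory with $s(0)\ne\mathbf 1$. ∎

## Appendix B. Proofs of the results in Section 4

### B.1 Proof of Proposition 2

We estimate one round from a rested state and then sum over a period. Take $\varrho\le e^{-8}$ so small that $K\varepsilon\le1/5$. Then $\eta,\kappa\le1/5$, and
$$\delta\le\varrho\le\varepsilon,\qquad\delta T_1=O(\varepsilon),\qquad\Gamma\kappa\le4\eta\delta,\qquad p/\delta\le pT=\eta\varepsilon.$$
In Steps 1–3, $b$ and $r$ refer to the start of the round, and $(k_i,\ell_i)$ is the updated pair. Put $\zeta=r+\varepsilon+\eta$ and $w_i=(a_i,d_i)$. Define a reference distribution $\hat w_i(\tau)$, supported on the updated pair, by
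$$\begin{aligned}
\hat a_i^{[k_i]}(\tau)&=\chi_ib_i(1-\delta_i^{[k_i]})^\tau,&\hat d_i^{[k_i]}&=b_i-\hat a_i^{[k_i]},\\
\hat a_i^{[\ell_i]}(\tau)&=\chi_i(1-b_i)(1-\delta_i^{[\ell_i]})^\tau,&\hat d_i^{[\ell_i]}&=1-b_i-\hat a_i^{[\ell_i]}.
\end{aligned}$$
It evolves as the chain with no offers. By the mass of a technology $k$ we mean $a_i^{[k]}+d_i^{[k]}$.

*Step 1: the pulse window.* An opinion that was not promoted at the preceding step is at most $p+\kappa$. Call offers arising from such opinions *unprompted*. An individual receives an unprompted offer before $T_1$ with probability at most $\Gamma(p+\kappa)T_1=O(\eta\varepsilon)$. In an idle community, only this much mass changes technology.

In a pulsed community, $f$ is offered with probability at least $\Gamma(1-\kappa)/4\ge\Gamma/5$ at each of the times $1,\dots,T_0$. The same holds for $g$ at the times $T_0+1,\dots,2T_0$. Outside an event of probability at most
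$$O(\eta\varepsilon)+2(1-\Gamma/5)^{T_0}+3\delta T_1=O(\varepsilon),$$
an individual receives both offers, receives no unprompted offer, and makes no transition into dissatisfaction. If it starts in $D_f$, it then jumps exactly once, to $A_g$. If it starts in any other dissatisfied state, it jumps exactly once, to $A_f$.

It follows that, in every community,
$$\|w_i(T_1)-\hat w_i(0)\|_1=O(r+\varepsilon).\tag{13}$$
At time $T_1$, technology $k_i$ has mass $b_i+O(\chi_i(r+\varepsilon)+\eta\varepsilon)$. The technologies outside the pair have total mass at most $(1-\chi_i)r_i+O(\chi_i\varepsilon+\eta\varepsilon)$. For a pulsed community, this last bound uses that at most $3\eta\varepsilon$ of the mass starts in adopter states.

*Step 2: the waiting period.* Let $a_{\max}(t)=\max_j\sum_ka_j^{[k]}(t)$. For $T_1\le t<T$, the offer probabilities are
$$q_i^{[k]}(t)=\gamma_i^{[k]}(1-\xi_i^{[k]})p+\eta\delta c_i^{[k]}\big(Wa^{[k]}(t-1)\big)_i.\tag{14}$$
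Therefore
$$a_{\max}(t+1)\le(1-\delta)a_{\max}(t)+\tfrac\delta4a_{\max}(t-1)+p.$$
Induction from $\tau=-1,0$ gives $a_{\max}(T_1+\tau)\le(1-\delta/2)^\tau+2p/\delta$. In particular, the state at time $T$ is rested.

In what follows, sums run over $0\le\tau<T-T_1$. By (14) and the last bound, $\sum_\tau\|q_i(T_1+\tau)\|_1=O(\eta)$. Compare with the chain without offers, whose adopter coordinates contract by a factor at most $1-\delta$ per step. Using (13), we get
$$\max_\tau\|w_i(T_1+\tau)-\hat w_i(\tau)\|_1=O(\zeta),\qquad\sum_\tau\|a_i(T_1+\tau)-\hat a_i(\tau)\|_1=O(\zeta/\delta).\tag{15}$$

Define $\hat q_i^{[k]}(\tau)=\eta\delta c_i^{[k]}(\overline W\hat a^{[k]}(\tau))_i$. Then
$$\sum_\tau\|\hat q_i(\tau)\|_1\le\eta,\qquad\sum_\tau\|q_i(T_1+\tau)-\hat q_i(\tau)\|_1=O(\eta\zeta).\tag{16}$$
The second bound collects four errors in (14):

- The predispositions contribute at most $pT=\eta\varepsilon$.
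- Replacing $a$ by $\hat a$ contributes $O(\eta\zeta)$, by (15) and because $W$ is constant during the round.
- The one-step delay contributes $O(\eta\delta)$, because $\hat a_j$ has total variation at most one.
- Replacing $W$ by $\overline W$ contributes $O(\eta\delta)$, because corresponding rows differ by at most $2\delta$ in $\ell_1$.

*Step 3: transfer between cohorts.* In one step, the mass of technology $k$ changes by
$$\sum_{\ell\ne k}\big(q_i^{[k]}d_i^{[\ell]}-q_i^{[\ell]}d_i^{[k]}\big).$$
By (15) and (16), replacing $q,d$ with $\hat q,\hat d$ changes the sum of these increments over the waiting period by $O(\eta\zeta)$.

By Assumption 2(ii), $\hat q_i$ is supported on $\{k_i,\ell_i\}$. The mass outside the pair therefore grows by at most $O(\eta\zeta)$. For the pair itself, we use the geometric sum
$$\delta\sum_\tau(1-\delta\theta)^\tau\big(1-\chi(1-\delta\theta')^\tau\big)=\frac1\theta-\frac\chi{\theta+\theta'}+O(\varepsilon),$$
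valid for $\theta,\theta'\in\{1,3\}$ and $\chi\in\{0,1\}$. It gives
$$\sum_\tau\big(\hat q_i^{[k_i]}\hat d_i^{[\ell_i]}-\hat q_i^{[\ell_i]}\hat d_i^{[k_i]}\big)=\eta\Psi_i(b)+O(\eta\varepsilon),$$
where
$$\Psi_i(b):=\sum_j\big[N_{ij}(k_i,\ell_i)b_j(1-b_i)-N_{ij}(\ell_i,k_i)(1-b_j)b_i\big].$$
Combine this with Step 1 and with $a_{\max}(T)\le3\eta\varepsilon$. For an absolute constant $C_1\ge1$, the values at the end of the round satisfy
$$|b_i^{\rm new}-b_i-\eta\Psi_i(b)|\le C_1\big(\chi_i(r+\varepsilon)+\eta\zeta\big),\tag{17}$$
$$r_i^{\rm new}\le(1-\chi_i)r_i+C_1(\chi_i\varepsilon+\eta\zeta).\tag{18}$$

*Step 4: one period.* Set $C_0=2C_1$, and decrease $\varrho$ until $K\varepsilon(3C_1+1+K)\le1$. Start in $\mathcal S$.

As long as $r\le3C_1\varepsilon$, we have $\zeta\le(3C_1+1+K)\varepsilon$, so the terms $\eta\zeta$ sum to at most $\varepsilon$ over the period. By (18) and induction on the rounds, $r\le3C_1\varepsilon$ holds throughout. Once community $i$ has been pulsed, (18) gives $r_i\le2C_1\varepsilon$ for the rest of the period. Hence $\mathcal S$ is mapped into itself.

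Each community is pulsed at most four times, so the errors in (17) sum to $O(\varepsilon)$. Thus $b$ moves by $O(K\varepsilon)$ in the maximum norm during the period. Each $\Psi_i$ has an absolute Lipschitz constant in this norm. Evaluating it at the initial value of $b$ in every round therefore costs $O(R\eta\cdot K\varepsilon)=O(K^2\varepsilon^2)=O(\varepsilon)$. Summing (17) proves (5). ∎

### B.2 Proof of Proposition 3

Let $C_2\varepsilon$ bound the error in (5). Take $K\ge\max\{1,2C_2/(\alpha\mu)\}$, and then $\varrho$ as in Proposition 2. On $\mathcal S\cap\{b\le\alpha v\}$,
$$b_i^+\le b_i+K\varepsilon\big[\alpha(Ev)_i-(1-\alpha)(F\mathbf 1)_ib_i\big]+C_2\varepsilon.$$
The right-hand side is nondecreasing in $b_i$, because $K\varepsilon\le1$. Substituting $b_i=\alpha v_i$ and using (6) gives
$$b_i^+\le\alpha v_i-K\varepsilon\alpha(\mu-\alpha)+C_2\varepsilon\le\alpha v_i.$$
Replacing $b$ by $\mathbf 1-b$ exchanges $E$ and $F$ in (5), so the second set is also mapped into itself.

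Both sets are compact and convex. They are nonempty: take $x=0$ and put all the mass of community $i$ in $D_{\ell_i}$ or in $D_{k_i}$, respectively. The period map is continuous, so Brouwer's theorem gives a fixed point in each set. ∎

### B.3 Proof of Theorem 2

For (i), use Example 2. If $n>6$, add copies of community 6. Give each copy the parameters, initial pair, pulses and row of $\overline W$ of the original, and a zero column in $\overline W$. Assumption 2 persists. So does (6), with the same $\mu$, if each copy inherits $v_6$ and $v_6'$. The matrix $W$ is fixed and positive. For (ii), use Example 3.

In both cases $\mu$ is an absolute constant. Apply Proposition 3 with $\alpha=\min(\mu/2,1/8)$, so that $K$ and the bound on $\varrho$ are absolute too. At the two fixed points, the coordinates $d_i^{[k_i]}$ differ by at least $1-2\alpha-3\eta\varepsilon\ge1/2$. The bounds on $\kappa$ follow from (3), with $R=8$ and $R=4n$, respectively. ∎

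### B.4 Proof of Theorem 3

It suffices to treat $\alpha\le1/192$. Apply Proposition 3 to Example 1, which has $W=\overline W$ and the stated symmetry. The bound on $\kappa$ is (3).

Along the first periodic trajectory, $b_i\le\alpha+O(K\varepsilon)$ at the start of each round. By Step 1 of Section B.1 and by (15), the first cohort adopts technology 1 in the first round and technology 3 in the second. The other cohort adopts technology 3 and then technology 2. At any time, the mass deviating from this description is $O(K\varepsilon)$.

Hence $a_i^{[1]}\le\alpha+O(K\varepsilon)$ at all times, and $a_i^{[2]}\ge1-\alpha-O(K\varepsilon)$ at time $T_1$ of the second round. Along the second trajectory, the same argument applies with $1-b_i$ in place of $b_i$ and with technologies 1 and 2 exchanged. Choose $\varrho_\alpha$ so small that these errors are at most $\alpha$. ∎
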